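# The Sharp Constant for Rounding Almost Satisfiable Boolean 2CSP, With Applications to MAX 2SAT and MAX DICUT

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Goemans showed that a formula whose terms involve two Boolean variables is satisfiable exactly when its semidefinite relaxation with triangle inequalities has value 1. We find the sharp constant in the robust form of this fact. If the relaxation has value $1-\epsilon$ and $\epsilon$ is small, then randomized rounding violates expected weight at most $C^*\sqrt\epsilon$, for an explicit $C^*\approx0.657$. We construct formulas on which every assignment violates weight at least $(C^*-o(1))\sqrt\epsilon$ as $\epsilon\to0$, and deduce that improving the constant is Unique-Games-hard. The constant is strictly larger than the constant $2/\pi$ of MAX CUT. In this regime, a mixture of terms is harder than each type of term alone.

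The same rounding, with a different parameter, applies to the Goemans–Williamson relaxations, which have no triangle inequalities. Their worst-case ratio is exactly $8/9$ for MAX 2SAT, and lies between $4/5$ and $2\sqrt2-2$ for MAX DICUT.

## 1 Introduction

A *formula* is a collection of Boolean terms, each depending on at most two variables, with nonnegative weights that sum to 1. Its *loss* is the least weight violated by any assignment. It is *bipartite* if the variables split into two classes and every term takes one variable from each. Bipartite formulas describe two-prover games with one-bit answers. Apart from constants and single literals, there are three types of terms on literals $x,x'$.

1. **And-terms** $x\wedge x'$, as in MAX DICUT.
2. **Xor-terms** $x=x'$, as in MAX CUT (where one of the literals is negated).
3. **Or-terms** $x\to x'$, as in MAX 2SAT.

Feige and Goemans [8] studied these problems through the relaxation of Feige and Lovász [9], and made two observations about mixed formulas. First, the relaxation has value 1 only if the formula is satisfiable. Second, their ratio for the hardest type of term present holds for the whole mixture. They pointed out that the second property is not automatic, and it is now known to fail for MAX SAT under the Unique Games Conjecture [5].

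The first observation was later made robust. Given a 2SAT formula of loss $\epsilon$, Zwick [19] finds an assignment that violates weight $O(\epsilon^{1/3})$. Charikar, Makarychev and Makarychev [7] achieve $O(\sqrt\epsilon)$ for all formulas. For xor-terms the optimal bound is $(2/\pi+o(1))\sqrt\epsilon$ [11, 10, 12, 14], and the entire tradeoff for MAX CUT is known [15]. For and-terms, $O(\epsilon)$ is easy. To our knowledge, $2/\pi\approx0.637$ was the best lower bound on the constant for general formulas, and no matching algorithm was known.

We determine the constant, and show that the analogue of the second observation fails. When xor-terms have total weight $\mu$, the worst-case loss at relaxation value $1-\epsilon$ is $(C(\mu)+o(1))\sqrt\epsilon$ as $\epsilon\to0$. Here the relaxation imposes triangle inequalities on the pairs of variables that share a term. The function $C$ is explicit and concave, with
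$$C(0)\approx0.508,\qquad C(1)=2/\pi,\qquad C^*=\max_\mu C(\mu)\approx0.657 .$$
The maximum is attained at $\mu^*\approx0.876$. Thus an arbitrarily small fixed share of or-terms, which alone are easier, makes a system of xor-terms strictly harder. For unrestricted formulas, $C^*$ remains optimal when all valid constraints on any fixed number of variables are added. Beating it is Unique-Games-hard, and hence NP-hard by the proof of the Unique Games Conjecture in the preprint [16].

We also return to the weakest relaxations in the table of bounds of [8], those of Goemans and Williamson [11]. For MAX 2SAT, that table places the ratio between $0.87856$ and $8/9$. We show that it equals $8/9$. For MAX DICUT, we raise the lower bound from $0.79607$ to $4/5$ and note an upper bound of $2\sqrt2-2$.

Several ingredients come from earlier work. Threshold rounding is due to Lewin, Livnat and Zwick [13]. Making the rounded bias linear in the relaxed bias comes from Austrin [1], and amplifying biases by about $1/\sqrt\epsilon$ comes from [7]. Austrin conjectured that symmetric configurations with a tight triangle inequality are the worst for MAX 2SAT. Brakensiek, Huang and Zwick [6] proved this, at the slope $0.940$, using interval arithmetic. Our Lemma 6 is a statement of the same kind for every slope at least 1, with an analytic proof. Our example uses Gaussian geometry as in [10], and several bias levels as in [1, 2, 4]. Its new feature is a pair of ladders of biases with different steps and common ends. These force an assignment to use the same average slope on or-terms and on xor-terms.

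Decimal approximations are given for orientation only. No proof depends on them.

## 2 Formulations

### 2.1 Relaxations

Fix a unit vector $v_0$. A solution assigns a unit vector $v$ to each variable, and $-v$ to its negation. The *bias* of a literal is $b=v\cdot v_0$. We write
$$v=bv_0+\sigma u,\qquad \sigma=\sqrt{1-b^2},$$
where $u$ is a unit vector orthogonal to $v_0$. A literal has *value* $(1+b)/2$, and a conjunction of two literals has value
$$\tfrac14(v_0+v_1)\cdot(v_0+v_2)=\tfrac14\big[(1+b_1)(1+b_2)+\rho\sigma_1\sigma_2\big],\qquad \rho=u_1\cdot u_2. \tag{1}$$
The value of a term is the sum of these values over its satisfying assignments. Its *cost* is 1 minus its value. The value and cost of a solution are the corresponding weighted sums.

The *triangle inequalities* for two variables say that their four conjunctions have nonnegative values. Those values then form a probability distribution. We use three relaxations.

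- $(R_{\rm GW})$ has no further constraints. It is relaxation 2 of [8].
- $(R_\triangle)$ has the triangle inequalities for each pair of variables that share a term.
- $(R^k)$, for $k\ge2$, requires the biases and inner products of any $k$ variables to be the moments of a distribution on $\{\pm1\}^k$.

Relaxation 3 of [8] is $(R^2)$, and relaxation 4 is implied by $(R^3)$. Every $(R^k)$ is at least as strong as $(R_\triangle)$.

### 2.2 Gaussian facts

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $X_1,X_2$ be standard normals of correlation $\rho$, with joint density $\varphi_\rho$ and joint distribution function $\Phi_\rho$. We use the standard identities
$$\frac{\partial\Phi_\rho}{\partial\rho}=\varphi_\rho,\qquad \frac{\partial\Phi_\rho}{\partial t_1}(t_1,t_2)=\varphi(t_1)\,\Phi\Big(\frac{t_2-\rho t_1}{\sqrt{1-\rho^2}}\Big). \tag{2}$$
Throughout, we put
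$$t_1=m-d,\qquad t_2=m+d,\qquad \tau=\sqrt{(1-\rho)/(1+\rho)}.$$
Integrating the first identity from $\rho$ to 1 gives
$$\Pr[X_1\le t_1,\,X_2>t_2]=(\Phi(t_1)-\Phi(t_2))_++\frac1\pi\int_0^\tau e^{-(m^2+d^2/x^2)(1+x^2)/2}\frac{dx}{1+x^2}. \tag{3}$$
Differentiation in $\tau$ verifies that
$$\frac1\pi\int_0^\tau e^{-d^2/(2x^2)}dx=\sqrt{2/\pi}\;\mathbb E(\tau Z-|d|)_+ . \tag{4}$$
The Hermite expansion gives, for bounded $F$ and $G$,
$$|\mathrm{Cov}(F(X_1),G(X_2))|\le|\rho|\sqrt{\mathrm{Var}\,F(X_1)\,\mathrm{Var}\,G(X_2)}. \tag{5}$$

We also need Borell's theorem [3]. Let $g,g'$ be standard Gaussian vectors in $\mathbb R^N$ with correlation $\rho\in[0,1)$ in each coordinate. If $A$ and $B$ have Gaussian measures $\Phi(t_1)$ and $\Phi(t_2)$, then $\Pr[g\in A,\ g'\notin B]$ is at least the quantity (3).

### 2.3 The constants and the results

For $w\ge0$, define
$$h(w)=\mathbb E\big(\sqrt{2w/\pi}\,Z-w\big)_+ .$$
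For $a>0$ and $s\ge0$, scaling gives
$$\mathbb E\big(\sqrt{2s/\pi}\,Z-as\big)_+=h(a^2s)/a. \tag{6}$$
With $y=\sqrt{\pi w/2}$, we have $h(w)=\frac2\pi y\,(\varphi(y)-y\Phi(-y))$. Hence
$$h'(w)=\frac{\varphi(y)}{2y}-\Phi(-y),\qquad h(w)-wh'(w)=\frac{y\varphi(y)}\pi. \tag{7}$$

The derivative of $h'(w)$ with respect to $y$ is $\frac12\varphi(y)(1-y^{-2})$. So $h'$ decreases from $+\infty$ while $y<1$, and then increases to 0. It therefore has a unique zero $w_0$, corresponding to some $y_0<1$, and
$$\kappa:=\max h=h(w_0)=y_0\varphi(y_0)/\pi=w_0\Phi(-y_0)<w_0/2. \tag{8}$$
The function $H(w)=h(\min(w,w_0))$ is concave, nondecreasing, continuously differentiable for $w>0$, and at least $h$. Set
$$f(a,\mu)=a+\frac{(1-\mu)\kappa+2\mu H(a^2/\mu)}{a},\qquad C(\mu)=\inf_{a>0}f(a,\mu),$$
where the term containing $H$ is zero if $\mu=0$.

Finally, let $y_1\in(0,y_0)$ be the solution of $y_1\varphi(y_1)=\frac12y_0\varphi(y_0)$, and put
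$$w_1=2y_1^2/\pi,\qquad \Lambda=1+2h'(w_1),\qquad C^*=2\sqrt{\kappa\Lambda}.$$
Numerically, $y_0\approx0.612$, $y_1\approx0.263$, $\kappa\approx0.0644$ and $\Lambda\approx1.675$.

**Proposition 1.** *The function $C$ is concave on $[0,1]$, with $C(0)=2\sqrt\kappa$ and $C(1)=2/\pi$. Its maximum is $C^*$, attained at $\mu^*=\kappa/(\Lambda w_1)\in(0,1)$, and $C^*>\max(C(0),C(1))$. With $a^*=\sqrt{\kappa/\Lambda}$, we have $f(a^*,\mu)\le C^*$ for all $\mu$.*

*Proof.* Since $H$ is concave, so is $\mu H(a^2/\mu)$ as a function of $\mu$. Hence $C$ is concave. The value of $C(0)$ is immediate. By (6),
$$f(a,1)\ge a+2h(a^2)/a=\mathbb E\big|\sqrt{2/\pi}\,Z-a\big|>2/\pi. \tag{9}$$
The first inequality is an equality for small $a$, so letting $a\to0$ gives $C(1)=2/\pi$.

By (7), the tangent to $2H$ at $w_1$ is $\kappa+(\Lambda-1)w$, and $\Lambda>1$. Thus
$$f(a,\mu)\le\kappa/a+\Lambda a,$$
with equality when $a^2=\mu w_1$. The right side has minimum $C^*$, at $a^*$. With (9), this gives $C^*\ge f(a^*,1)>2/\pi$. Also $C^*>C(0)$, since $\Lambda>1$.

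By (7) again, $\Lambda w_1=\kappa+w_1(1-2\Phi(-y_1))>\kappa$, so $\mu^*<1$. The function $f(\cdot,\mu^*)$ touches the upper bound at $a^*$, so its derivative vanishes there. It is convex, because by (6) it consists of two convex pieces with matching derivatives. Therefore $C(\mu^*)=C^*$. ∎

**Theorem 2.** *Fix $\mu\in[0,1]$ and $\gamma>0$. For every sufficiently small $\epsilon>0$ there is a bipartite formula, with xor-terms of weight $\mu$ and or-terms of weight $1-\mu$, that has a solution of $(R_\triangle)$ of cost at most $\epsilon$ and has loss at least $(C(\mu)-\gamma)\sqrt\epsilon$.*

**Theorem 3.** *Consider any formula whose xor-terms have weight $\mu$, and a solution of $(R_\triangle)$ of cost at most $\epsilon$, where $\epsilon>0$. For each $a\ge2\sqrt\epsilon$, a randomized polynomial-time rounding violates expected weight at most $f(a,\mu)\sqrt\epsilon$. This yields $(C(\mu)+o(1))\sqrt\epsilon$ for fixed $\mu$ as $\epsilon\to0$. For $\epsilon\le\kappa/(4\Lambda)\approx0.0096$, it yields $C^*\sqrt\epsilon$ for every formula.*

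**Corollary 4.** *Fix $\gamma>0$, and then a sufficiently small $\epsilon>0$. For every fixed $k$, some formula has a solution of $(R^k)$ of cost at most $\epsilon$ and has loss at least $(C^*-\gamma)\sqrt\epsilon$. It is Unique-Games-hard to distinguish formulas of loss at most $\epsilon$ from formulas of loss at least $(C^*-\gamma)\sqrt\epsilon$.*

**Theorem 5.** *Every solution of $(R_{\rm GW})$ of value $S$ can be rounded to expected value at least $\frac45S$. For MAX 2SAT, with unit clauses allowed, the guarantee is $\frac45S+\frac1{10}$, which is best possible for every $S\in[\frac12,\frac98]$. The worst-case ratio of $(R_{\rm GW})$ is exactly $8/9$ for MAX 2SAT, and lies in $[\frac45,\,2\sqrt2-2]$ for MAX DICUT.*

## 3 Almost satisfiable formulas

We prove Theorem 2. An implication can have cost zero when it points from a smaller bias to a larger one. To satisfy most such implications, an assignment must make the probability of being true grow quickly with the bias. Equalities between literals of different biases penalize this growth. The construction sets the two demands against each other.

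Assume for now that $\mu<1$.

**Parameters.** Let $a$ minimize $f(\cdot,\mu)$. A minimizer exists because $f\ge a+(1-\mu)\kappa/a$. Put
$$s_2=w_0/a^2,\qquad s_1=\min(1/\mu,\,s_2),\qquad \nu=(1-\mu s_1)/s_2\ge0 .$$
Then $\mu s_1+\nu s_2=1$.

We also have $\mu+\nu<1$. This is clear if $\nu=0$. If $\nu>0$, then $s_1=s_2<1/\mu$, and $f(\alpha,\mu)=\alpha+(1+\mu)\kappa/\alpha$ for $\alpha$ near $a$. Hence $a^2=(1+\mu)\kappa<w_0$ by (8), and $\mu+\nu=a^2/w_0<1$.

Define the convex differentiable functions
$$e_i(\delta)=\mathbb E\big(\sqrt{2s_i/\pi}\,Z-\delta\big)_+,$$
$$G(\alpha)=\mu\big[\alpha s_1+2e_1(\alpha s_1)\big]+(1-\mu)\,e_2(\alpha s_2)+\nu\alpha s_2\qquad(\alpha\in\mathbb R).$$
For $\alpha>0$, (6) gives
$$G(\alpha)=\alpha+\frac{2\mu h(\alpha^2s_1)+(1-\mu)h(\alpha^2s_2)}\alpha\le f(\alpha,\mu),$$
with equality at $\alpha=a$. It follows that $G'(a)=0$, and so $\min_{\mathbb R}G=C(\mu)$.

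We need $s_1/s_2$ to be rational. If $s_1\ne s_2$, then $\nu=0$, $\mu>0$ and $G(\alpha)\ge\mu s_1|\alpha|$. So we may perturb $s_2$ to make the ratio rational while keeping
$$\min G\ge C(\mu)-\gamma/2,\qquad \mu s_1+\nu s_2=1. \tag{10}$$
Choose positive integers $n_1,n_2$ with $n_1s_1=n_2s_2$. None of these parameters depends on $\epsilon$.

**The ladders.** For $i=1,2$, *ladder $i$* consists of the biases $2j\epsilon s_i$, for $0\le j\le n_i$. The two ladders have the same bottom and the same top. A *rung* is a pair of consecutive biases $b<b'$ in one ladder.

On a rung of ladder $i$, we want literals $x,x'$ whose vectors have inner product $1-2\epsilon s_i$. This corresponds to
$$\rho=\frac{1-2\epsilon s_i-bb'}{\sigma\sigma'}=1-2\epsilon s_i+O(\epsilon^2).$$
By (1), the conjunction $x\wedge\bar x'$ then has value 0 and $\bar x\wedge x'$ has value $\epsilon s_i$. The other two conjunctions have value $\frac12+O(\epsilon)$.

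**The formula.** Take $N$ large. Partition the unit sphere of $\mathbb R^N$, up to a null set, into finitely many cells of small diameter. Require that $-K$ is a cell whenever $K$ is, and choose representatives $u_K\in K$ with $u_{-K}=-u_K$.

There is a literal $x^p_{b,K}$ for each side $p\in\{1,2\}$, each bias $b$ in either ladder, and each cell $K$. These are distinct variables, except that $x^p_{0,-K}$ is the negation of $x^p_{0,K}$. The vector of $x^p_{b,K}$ is $bv_0+\sqrt{1-b^2}\,u_K$, where $v_0$ is orthogonal to $\mathbb R^N$.

The weight of a term is its probability in the following experiment.

1. Choose the form of the term. With probability $\mu$ it is $x=x'$, on ladder 1. With probability $1-\mu-\nu$ it is $x\to x'$, on ladder 2. With probability $\nu$ it is $x'\to x$, on ladder 2.
2. Choose uniformly a rung $b<b'$ of that ladder and a side $p$.
3. Draw Gaussian vectors $g,g'\in\mathbb R^N$ of correlation $\rho-\epsilon^2$, and let $K,K'$ be the cells containing their directions. Set $x=x^p_{b,K}$ and $x'=x^{3-p}_{b',K'}$.

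By the law of large numbers, we can choose $N$ and the cells so that $u_K\cdot u_{K'}\in[\rho-2\epsilon^2,\rho]$ with probability at least $1-\epsilon^2$. Such terms satisfy the triangle inequalities, and their costs exceed the intended costs by at most $\epsilon^2$. Replace each remaining term by a term of the same form on fresh variables, which can be given cost zero. This changes the loss by at most $\epsilon^2$, so we ignore the replacement below. By (10), the total cost is at most $\epsilon+\epsilon^2$.

**The loss.** Fix an assignment. We may assume that it violates weight at most $C(\mu)\sqrt\epsilon$. Let $q^p_b$ be the total measure of the cells $K$ for which $x^p_{b,K}$ is true. The negations ensure that $q^p_0=\frac12$.

We first show that $q^p_b=\frac12+O(\sqrt\epsilon)$ on every ladder that is used. Each possible outcome of steps 1 and 2 has a probability that does not depend on $\epsilon$. Conditioned on that outcome, the term is therefore violated with probability $O(\sqrt\epsilon)$. Write $q,q'$ for the measures at the two ends of the rung. Equalities force $|q'-q|=O(\sqrt\epsilon)$, upward implications force $q'\ge q-O(\sqrt\epsilon)$, and downward implications force $q'\le q+O(\sqrt\epsilon)$.

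If $\mu>0$, this proves the claim on ladder 1, and in particular at the common top. On ladder 2, the measure then starts and ends at $\frac12+O(\sqrt\epsilon)$ and drops by at most $O(\sqrt\epsilon)$ per rung, so the claim holds there too. If $\mu=0$, then $0<\nu<1$, and both directions of implication are present.

Now write $q'-q=\delta\sqrt\epsilon$ on a rung of ladder $i$, so that $\delta=O(1)$. Apply Borell's theorem. In (3) we have
$$m=O(\sqrt\epsilon),\qquad d=(1+o(1))\sqrt{\pi/2}\;\delta\sqrt\epsilon,\qquad \tau=(1+o(1))\sqrt{s_i\epsilon}.$$
By (4) and the identity $e_i(\delta)=(-\delta)_++e_i(|\delta|)$, we obtain, uniformly over the assignment,
$$\Pr[x\wedge\bar x']\ge(e_i(\delta)-o(1))\sqrt\epsilon .$$
Moreover $\Pr[\bar x\wedge x']=\Pr[x\wedge\bar x']+\delta\sqrt\epsilon$.

Average over the rungs of ladder $i$ and the two sides. The increments telescope, so the average of $\delta$ is $T/n_i$, where
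$$T=\frac{q^1_{\rm top}+q^2_{\rm top}-1}{2\sqrt\epsilon}.$$
Since $n_1s_1=n_2s_2$, this average equals $\alpha s_i$ with the *same* $\alpha$ on both ladders. By Jensen's inequality, the violated weight is at least $(G(\alpha)-o(1))\sqrt\epsilon$. By (10), this is at least $(C(\mu)-\gamma/2-o(1))\sqrt\epsilon$.

For $\mu=1$, use only equalities, on a single rung with $b=b'=0$ and $s_1=1$. Then $\delta=0$, and the same estimate gives $(2e_1(0)-o(1))\sqrt\epsilon=(2/\pi-o(1))\sqrt\epsilon$.

In both cases, running the construction with $\epsilon-\epsilon^2$ in place of $\epsilon$ proves Theorem 2. ∎

*Proof of Corollary 4.* The relaxation $(R_\triangle)$ is the basic semidefinite relaxation of Boolean 2CSP, so two general theorems apply. Suppose that some formula has a solution of $(R_\triangle)$ of cost at most $c$ and has loss at least $s$, and let $\eta>0$. Raghavendra [17] shows that it is Unique-Games-hard to distinguish loss at most $c+\eta$ from loss at least $s-\eta$. Raghavendra and Steurer [18] show that, for every fixed $k$, some formula has a solution of $(R^k)$ of cost at most $c+\eta$ and has loss at least $s-\eta$.

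Apply both theorems, with $\eta=\epsilon^2$, to the formula of Theorem 2 with parameters $\mu^*$, $\gamma/2$ and $\epsilon-\epsilon^2$. ∎

## 4 The algorithm

The rounding has one parameter, the *slope* $\beta>0$. For a literal with vector $bv_0+\sigma u$, let $r$ be $\beta b$ truncated to $[-1,1]$, and define $t\in[-\infty,\infty]$ by $2\Phi(t)-1=r$. Draw one standard Gaussian vector $g$, and make the literal true if $g\cdot u\le t$.

With probability 1, a literal and its negation receive opposite values. A literal is true with probability $q=(1+r)/2$. We call it *fixed* if $|r|=1$.

### 4.1 The worst configuration

**Lemma 6.** *Let $\beta\ge1$. Suppose two literals satisfy the triangle inequalities, and let $D=(1-v_1\cdot v_2)/2$. The probability $P$ that they receive different values satisfies*
$$P\le\beta D+2h(\beta^2D)/\beta .$$

*Proof.* We may assume that $0<D<1/\beta$. Fix $D$, and write $b_1=z-c$ and $b_2=z+c$. The triangle inequalities say exactly that $|z|\le1-D$ and $|c|\le D$. On this rectangle, $P$ is a continuous function of $(z,c)$. At points where a literal is fixed, this follows from
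$$0\le P-|q_1-q_2|\le2\min(q_1,q_2,1-q_1,1-q_2).$$
Take a maximizer. By symmetry we may assume that $z,c\ge0$. We may also assume that $P>\beta D$ there. We show that $z=0$ and $c=D$.

*Degenerate cases.* Neither literal is fixed, since otherwise $P=|q_1-q_2|\le\beta c\le\beta D$. So $r_i=\beta b_i$, and
$$\rho=(1-2D-b_1b_2)/(\sigma_1\sigma_2).$$
This is the correlation of two nonconstant bits that differ with probability $D\in(0,1)$. Hence $|\rho|<1$.

If $\rho<0$, then (5) gives $2P\le1-\beta^2b_1b_2+|\rho|\sigma_1\sigma_2$, and therefore
$$2\beta D-2P\ge(\beta-1)(1+\beta b_1b_2+|\rho|\sigma_1\sigma_2)\ge0.$$
So $0\le\rho<1$.

*An inequality in one variable.* For $r=2\Phi(t)-1$, put $\lambda=t/r$, with $\lambda=\sqrt{\pi/2}$ at $t=0$. The ratio $\lambda$ is even and increases with $|r|$. We claim that
$$\lambda(1-r^2)>2\varphi(t). \tag{11}$$
This is clear at $t=0$. For $t>0$, the function $1-r^2-2r\varphi(t)/t$ tends to 0 at infinity, and its derivative is
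$$\frac{2\varphi(t)}{t^2}\big(r-2t\varphi(t)-rt^2\big).$$
This is negative, because $r-2t\varphi(t)=\int_0^t2x^2\varphi(x)\,dx<rt^2$. So the function is positive, which proves (11).

*The derivative in $z$.* Suppose that $z>0$, so that $m>0$. Put $\xi=m\tau$, $\eta=d/\tau$ and $M=\sqrt{\varphi(t_1)\varphi(t_2)}$. Then
$$\varphi_\rho=\varphi_\rho(t_1,t_2)=\frac{\sqrt{2\pi}\,M\varphi(\xi)\varphi(\eta)}{\sqrt{1-\rho^2}}.$$
Since $P=\Phi(t_1)+\Phi(t_2)-2\Phi_\rho(t_1,t_2)$, the identities (2) give
$$\frac{\partial P}{\partial z}=-\beta\big[\Phi(\eta+\xi)-\Phi(\eta-\xi)\big]-2\varphi_\rho\frac{\partial\rho}{\partial z}.$$
The bracket equals
$$\varphi(\eta)\int_{-\xi}^{\xi}e^{-x^2/2}\cosh(x\eta)\,dx\ \ge\ 2\xi\varphi(\eta)e^{-\xi^2/2}=\frac{2m(1-\rho)\varphi_\rho}{M}.$$
Since $\rho\ge0$ and $1-b_1b_2\ge\sigma_1\sigma_2$, we also have
$$-\frac{\partial\rho}{\partial z}=\frac{2z}{\sigma_1\sigma_2}\Big(1-\rho\,\frac{1-b_1b_2}{\sigma_1\sigma_2}\Big)\le\frac{2z(1-\rho)}{\sigma_1\sigma_2}.$$
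Therefore
$$\frac{\partial P}{\partial z}\le2(1-\rho)\varphi_\rho\Big(\frac{2z}{\sigma_1\sigma_2}-\frac{\beta m}{M}\Big). \tag{12}$$

Now $r_2\ge|r_1|$, so $(\lambda_2-\lambda_1)(r_2-r_1)\ge0$. This gives
$$\frac m{\beta z}=\frac{\lambda_1r_1+\lambda_2r_2}{r_1+r_2}\ge\frac{\lambda_1+\lambda_2}2\ge\sqrt{\lambda_1\lambda_2}>\frac{2M}{\sigma_1\sigma_2},$$
where the last step uses (11) and $\sigma_i^2\ge1-r_i^2$. As $\beta\ge1$, the right side of (12) is negative. This contradicts maximality, so $z=0$.

*The derivative in $c$.* On the segment $z=0$, $0<c\le D$, no literal is fixed. There we have $t_2=-t_1=d$, $\varphi_\rho=\varphi(d)\varphi(\eta)/\sqrt{1-\rho^2}$ and $\partial\rho/\partial c=2c(1+\rho)/(1-c^2)$. Using $2\Phi(\eta)-1\ge2\eta\varphi(\eta)$, we get
$$\frac{\partial P}{\partial c}=\beta(2\Phi(\eta)-1)-2\varphi_\rho\frac{\partial\rho}{\partial c}\ \ge\ 2(1+\rho)\varphi_\rho\Big(\frac{\beta d}{\varphi(d)}-\frac{2c}{1-c^2}\Big).$$
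This is positive by (11), applied with $r=\beta c\ge c$. Hence $c=D$.

*The value at the maximizer.* Here $m=0$, $\tau=\sqrt D$, $q_2-q_1=\beta D$ and $d\ge\sqrt{\pi/2}\,\beta D$. By (3), (4) and (6),
$$P\le\beta D+2\,\mathbb E\big(\sqrt{2D/\pi}\,Z-\beta D\big)_+=\beta D+2h(\beta^2D)/\beta.\qquad∎$$

### 4.2 Proof of Theorem 3

Take $\beta=a/\sqrt\epsilon\ge2$. We bound the probability that a term of cost $\ell$ is violated.

For an xor-term, Lemma 6 gives the bound $\beta\ell+2H(\beta^2\ell)/\beta$.

For an or-term $x_1\to x_2$, the cost is $\ell=D/2+(b_1-b_2)/4$ and the probability of violation is $(P+q_1-q_2)/2$. If neither literal is fixed, then $q_1-q_2=\beta(b_1-b_2)/2$, and Lemma 6 gives the bound $\beta\ell+\kappa/\beta$. If a literal is fixed, the probability is $(q_1-q_2)_+\le\beta(b_1-b_2)_+/2\le\beta\ell$.

Any other term is violated with probability at most $2\ell\le\beta\ell$. This is trivial for constants, or if $\ell\ge\frac12$. Otherwise the term is a conjunction of one or two literals, each of value at least $1-\ell>\frac12$. These literals have positive bias, so each is rounded to false with probability at most $\ell$.

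Sum over the terms, and apply Jensen's inequality to the xor-terms. Since $H$ is nondecreasing, the expected violated weight is at most
$$\beta\epsilon+\frac{(1-\mu)\kappa+2\mu H(\beta^2\epsilon/\mu)}\beta=f(a,\mu)\sqrt\epsilon .$$
The last assertion of the theorem follows by taking $a=a^*$ in Proposition 1. ∎

### 4.3 Rounding without triangle inequalities

**Lemma 7.** *Let $\beta=4/5$. For arbitrary unit vectors $v_1,v_2$, both literals are true with probability at least $4/5$ times the value (1).*

*Proof.* By continuity, assume that $|b_1|,|b_2|<1$. Fix the biases and put $\Sigma=\sigma_1\sigma_2$. By (2), four times the difference between the two sides is
$$F(\rho)=\frac15-\frac4{25}b_1b_2+\int_0^\rho\Big(4\varphi_s-\frac45\Sigma\Big)ds,\qquad \varphi_s=\varphi_s(t_1,t_2).$$
We must show that $F\ge0$ on $[-1,1]$. Clearly $F(0)>0$.

*The range $\rho<0$.* Negating both biases leaves $F$ unchanged. So we may assume that $A\le A'$, where
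$$A=(1+b_1)(1+b_2),\qquad A'=(1-b_1)(1-b_2).$$
Four times the value (1) is $A+\rho\sqrt{AA'}$. This is nonpositive for $\rho\le\rho_0:=-\sqrt{A/A'}$, and there is nothing to prove in that range.

By (5), four times the probability is at least $B+\rho\sqrt{BB'}$, where
$$B=(1+r_1)(1+r_2)=\tfrac45A+F(0),\qquad B'=(1-r_1)(1-r_2)=\tfrac45A'+F(0).$$
We have $B\ge\frac45A$ and $B/B'\ge A/A'$. So the affine inequality $B+\rho\sqrt{BB'}\ge\frac45(A+\rho\sqrt{AA'})$ holds at $0$ and at $\rho_0$, and hence between them.

*The point $\rho=1$.* Let $p=(1+b_i)/2$, for either $i$. Since $|v_0+v_i|=2\sqrt p$, the Cauchy–Schwarz inequality shows that the value (1) lies in the interval
$$\big[(p-\sqrt p)/2,\ (p+\sqrt p)/2\big]. \tag{13}$$
The probability is $\min(q_1,q_2)$, and
$$q_i=\tfrac1{10}+\tfrac45p=\tfrac25(p+\sqrt p)+\tfrac25\big(\sqrt p-\tfrac12\big)^2 .$$
Hence $F(1)\ge0$.

*The range $0<\rho<1$.* It is enough to consider a local minimum $\rho$ of $F$. There $F''\ge0$, that is, $\partial_s\varphi_s\ge0$ at $s=\rho$. So the minimum of $\varphi_s$ over $[0,\rho]$ is attained at $0$ or at a stationary point.

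Put $Q=t_1^2+t_2^2$. Stationarity means that $Qs=s(1-s^2)+t_1t_2(1+s^2)$. At such a point,
$$\ln\frac{\varphi_s}{\varphi_0}=-\frac{\ln(1-s^2)}2-\frac{Qs^2-2st_1t_2}{2(1-s^2)}=-\frac{\ln(1-s^2)+s^2}2+\frac{st_1t_2}2\ge\frac{st_1t_2}2 .$$
Since $\varphi_0=\varphi(t_1)\varphi(t_2)$ and $2|t_i|\varphi(t_i)\le|r_i|$, it follows that $4\varphi_s\ge4\varphi_0-\frac12(-r_1r_2)_+$ throughout $[0,\rho]$. Consequently
$$F(\rho)\ge\tfrac15-\tfrac4{25}|b_1b_2|+\rho\big(4\varphi_0-\tfrac45\Sigma\big). \tag{14}$$

The right side of (14) is affine in $\rho$ and positive at $0$, so it remains to check it at $1$. Comparing the Gaussian measures of a centered square and its inscribed disc gives $e^{-t_i^2/2}\ge1-r_i^2=\frac9{25}+\frac{16}{25}\sigma_i^2$. By Cauchy–Schwarz,
$$4\varphi_0\ge\tfrac2\pi U^2,\qquad\text{where } U=\tfrac9{25}+\tfrac{16}{25}\Sigma .$$
Also $|b_1b_2|\le1-\Sigma$. So at $\rho=1$, the right side of (14) is at least $\frac25-U+\frac2\pi U^2$. This quadratic is positive, since its discriminant is $1-\frac{16}{5\pi}<0$. ∎

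*Proof of Theorem 5.* Summing Lemma 7 over the satisfying assignments of each term gives the bound $\frac45S$.

A literal of value $p$ is true with probability $\frac45p+\frac1{10}$. The clause $x_1\vee x_2$ is the disjoint union of $x_1$ and $\bar x_1\wedge x_2$. This gives $\frac45S+\frac1{10}$ for MAX 2SAT. By (13), a conjunction has value at least $-\frac18$, so a clause has value at most $\frac98$. Hence $S\le\frac98$, and $\frac45S+\frac1{10}\ge\frac89S$.

As noted in [8], a single clause has relaxation value $\frac98$: take $b_1=b_2=\frac12$ and $v_1\cdot v_2=-\frac12$. So the ratio is exactly $8/9$. Two opposite unit clauses of equal weight have optimum and relaxation value $\frac12$. Weighted disjoint unions of these two formulas have optimum exactly $\frac45S+\frac1{10}$, for every $S\in[\frac12,\frac98]$.

For MAX DICUT, consider the path with arcs $(1,2)$ and $(2,3)$. A directed cut contains at most one of them. Take $v_2\perp v_0$, $v_1=(v_0-v_2)/\sqrt2$ and $v_3=-(v_0+v_2)/\sqrt2$. Each arc has value $(1+\sqrt2)/4$, so the ratio is at most $2/(1+\sqrt2)=2\sqrt2-2$. ∎

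## 5 Discussion

The two types of terms prefer different slopes. Xor-terms do best when the slope is $o(1/\sqrt\epsilon)$. Or-terms need a slope of order $1/\sqrt\epsilon$, since otherwise terms of cost zero are violated too often. Theorem 2 shows that this conflict belongs to the formulas themselves, so no other rounding method avoids it.

Table 1 summarizes the bounds.

| Quantity | Earlier | This paper |
|---|---|---|
| Coefficient of $\sqrt\epsilon$, general formulas | at least $2/\pi$ [10, 12], finite [7] | exactly $C^*\approx0.657$ |
| Ratio of $(R_{\rm GW})$, MAX 2SAT | $0.87856$ [11] to $8/9$ [8] | exactly $8/9$ |
| Ratio of $(R_{\rm GW})$, MAX DICUT | $0.79607$ [11] to $0.87461$ [4] | $4/5$ to $2\sqrt2-2\approx0.828$ |

Table 1: Earlier and new bounds. For MAX 2SAT, [8] also sketches an unquantified improvement on $0.87856$.

Three questions remain.

1. Our lower bound is asymptotic. For which fixed $\epsilon$ is a mixture of or-terms and xor-terms strictly harder than MAX CUT?
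2. Our formulas use negations. What is the sharp constant for restricted sets of terms, such as cut edges together with clauses that contain no negation?
3. What is the exact ratio of $(R_{\rm GW})$ for MAX DICUT? In particular, is the path with two arcs the worst instance?
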